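# Minimax rates for nonparametric concurrent regression with discretely sampled functional inputs

Claude

*Autonomous unpublished manuscript*

In the nonparametric concurrent regression model, the response at time $t$ is an unknown nonlinear functional of a covariate curve attached to that time. We determine how well this functional can be estimated from $n$ subjects, $m$ visits per subject and $N$ noisy readings of the curve per visit. The functional lies in the unit ball of the tensor product of a cubic spline space and a Gaussian kernel space. The curves lie in a periodic Sobolev ball of order $b>1/2$, and their law is otherwise arbitrary and unknown. Design points are uniform, and reading errors are Gaussian with known positive variance. For all $n,m,N$, the minimax squared error is

$$N^{-(b+\frac12)N}+(nmN^2)^{-\frac{2b}{4b+1}}+(nmN)^{-\frac{2b+1}{4b+3}}+n^{-\frac{2b+1}{2b+2}}+(nm)^{-\frac45},$$

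raised to a power arbitrarily close to one. In particular, a polynomial rate is possible exactly when $N$ is at least of order $\log n/\log\log n$. A one-pass algorithm attains the rate.

**Keywords and phrases:** Function-on-function regression, Gaussian kernel, Measurement error, Minimax rate, Phase transition, Sparse functional data.

## 1. INTRODUCTION

Functional covariates are recorded at finitely many points and with error. The effect of this sampling is well understood for mean estimation [3] and, more recently, for functional linear regression [17]. Much less is known when the regression functional is nonlinear and nonparametric.

Our starting point is the nonparametric concurrent regression model (NCRM) of Zhai, Wang and Wang [19],

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n.\tag{1}$$

In their stroke study, $y_i(t)$ is an impairment score and $\boldsymbol x_i(t,\cdot)$ is a vector of movement curves recorded at the same visit. They place $f$ in a smoothing spline ANOVA space built from a Gaussian kernel. For completely observed data, they prove an excess risk bound $O_p(\lambda)$ when $\lambda\to0$ and $\lambda^6n\to\infty$.

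An actual study has three sample sizes: the number $n$ of subjects, the number $m$ of visits, and the number $N$ of readings of each curve. We ask what accuracy these allow. Suppose that the curves lie in a periodic Sobolev ball of order $b>1/2$, the design is uniform, and the reading errors are Gaussian with known positive variance. We show that the minimax squared error over the unit ball of the space in [19] is $\rho^{1+o(1)}$ as $\rho\to0$, where

$$\rho=N^{-(b+\frac12)N}+(nmN^2)^{-\frac{2b}{4b+1}}+(nmN)^{-\frac{2b+1}{4b+3}}+n^{-\frac{2b+1}{2b+2}}+(nm)^{-\frac45}.\tag{2}$$

No relation among $n$, $m$ and $N$ is required. We impose no Gaussianity, independence of scores, eigenvalue gap or regularity in $t$ on the covariate.

The closest statistical result is due to Yan and Yao [17]. They obtain sparse-to-dense minimax rates for functional *linear* regression, a problem going back to [18], by using unbiased estimates of covariance operators. In their example with aligned kernel and covariance eigenfunctions, the rate has three terms of the same form as the last three in (2). For nonlinear functionals, [6] studies consistency with discretized curves, and [8] obtains polynomial rates for very smooth functionals of completely observed curves. The kernel method in [13] first reconstructs each curve, and [17] notes that the effect of the sampling frequency on that method is unknown.

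The closest algorithm is due to Cesa-Bianchi, Shalev-Shwartz and Shamir [4]. They combine stochastic gradients with unbiased estimates of Taylor series to learn with Gaussian kernels from noisy inputs. They obtain regret $O(\sqrt n)$ from a random, unbounded number of noisy copies, each with bounded expected squared norm. Point readings do not supply such copies in $L^2$, and here their number is fixed. Limits on the precision of linear prediction from a few attributes appear in [2].

This paper makes three contributions. First, we identify the error caused by nonidentifiability, the first term of (2), with the exact constant in its exponent. Second, we find the regime governed by $nmN^2$, which arises because the directions in which the covariate varies are unknown. Third, we give an algorithm that attains all of (2), from the sparsest designs to the densest.

Section 2 specifies the model, and Section 3 constructs the estimator. Section 4 states the risk bounds, and Section 5 applies them to study design. All proofs are in the Appendix.

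## 2. NONPARAMETRIC CONCURRENT REGRESSION MODEL

Let $\mathcal U=L^2([0,1];\mathbb R^q)$, with norm $\|\cdot\|$. Let $\phi_1,\phi_2,\dots$ be the orthonormal basis formed by the trigonometric functions in each coordinate, ordered by frequency, and write $u_j=\langle u,\phi_j\rangle$. For $b>1/2$ and $B>0$, put

$$\mathcal X=\Big\{u\in\mathcal U:\ \|u\|_b^2:=\sum_{j\ge1}(j+1)^{2b}u_j^2\le B^2\Big\}.$$

Functions in $\mathcal X$ are uniformly bounded, and uniformly Hölder continuous with an exponent $b_0>0$ depending on $b$.

As in [19], the model space $\mathcal H$ is the reproducing kernel Hilbert space on $[0,1]\times\mathcal U$ with kernel

$$R^{(1)}(t,t')\{1+\exp(-\|u-u'\|^2/2)\},$$

where $R^{(1)}$ is the cubic spline kernel of $\mathcal H^{(1)}=W_2^2[0,1]$. The kernel $R^{(1)}$ is bounded, and the constant $1$ has norm one. There is an orthonormal basis $(\psi_l)$ of $\mathcal H^{(1)}$ that is orthogonal in $L^2[0,1]$ and satisfies $\mu_l:=\int\psi_l^2\le Cl^{-4}$ [7, Chapter 9].

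For finitely supported multi-indices $\nu$, and one extra index $*$, define

$$g_\nu(u)=e^{-\|u\|^2/2}\prod_{j\ge1}\frac{u_j^{\nu_j}}{\sqrt{\nu_j!}},\qquad g_*(u)=1.$$

Then $\sum_\nu g_\nu(u)g_\nu(u')=1+\exp(-\|u-u'\|^2/2)$. By the feature map description of a kernel space [14, Theorem 4.21], the unit ball of $\mathcal H$ consists of the functions

$$\sum_{l,\nu}\theta_{l\nu}\psi_l(t)g_\nu(u),\qquad \sum_{l,\nu}\theta_{l\nu}^2\le1.\tag{3}$$

The same holds with any other orthonormal basis in place of $(\phi_j)$.

For $i\le n$, $j\le m$ and $k\le N$, we observe $T_{ij}$, $S_{ijk}$ and

$$Y_{ij}=y_i(T_{ij}),\qquad W_{ijk}=\boldsymbol x_i(T_{ij},S_{ijk})+e_{ijk}.$$

We make the following assumptions, with $\sigma,\tau>0$.

**(A1)** Model (1) holds with $\|f\|_{\mathcal H}\le1$.

**(A2)** The jointly measurable processes $(\boldsymbol x_i,\epsilon_i)$ are independent copies of $(\boldsymbol x,\epsilon)$. For every $t$, we have $\boldsymbol x(t,\cdot)\in\mathcal X$, $E[\epsilon(t)\mid\boldsymbol x(t,\cdot)]=0$ and $E[\epsilon(t)^2\mid\boldsymbol x(t,\cdot)]\le\sigma^2$.

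**(A3)** The $T_{ij}$ and $S_{ijk}$ are uniform on $[0,1]$, and $e_{ijk}\sim\mathcal N(0,\tau^2I_q)$. These variables are independent of one another and of the processes.

Let $\mathcal P$ be the class of all $P$, each consisting of a function $f$ and a law of $(\boldsymbol x,\epsilon)$, that satisfy (A1) and (A2). Define

$$\|h\|_P^2=E\int_0^1h(t,\boldsymbol x(t,\cdot))^2dt,\qquad \mathcal R(n,m,N)=\inf_{\hat f}\sup_{P\in\mathcal P}E\|\hat f-f\|_P^2 .$$

The infimum is over all estimators. The loss is evaluated at true covariate curves, and it equals the excess L-risk used in [19].

The parameters $q,b,B,\sigma,\tau$ are fixed and known. Positive constants $c,C$ depend only on them, and on $\delta$ or $\delta_1$ where these occur. We write $|\cdot|$ for Euclidean, $\ell^2$ and Frobenius norms.

## 3. ESTIMATION AND COMPUTATION

Put $\pi_\nu=\prod_j(j+1)^{\nu_j}$ and $\pi_*=1$. Given $0<\lambda\le1$, let

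$$X=\lceil\lambda^{-1/(2b)}\rceil,\qquad \Lambda=\{\nu:\pi_\nu\le X\},\qquad D=\#\Lambda,\qquad g(u)=(g_\nu(u))_{\nu\in\Lambda}.$$

Let $\iota\in\mathbb R^D$ be the coordinate vector of the index $*$, so that $g(u)^T\iota=1$. Least squares with these features depends on a curve $u$ only through $g(u)g(u)^T$. We estimate this matrix directly from the readings $(S_k,W_k)_{k\le N}$ of one visit.

Define

$$w(u)=\Big(\sum_{j\ge1}u_j^2,\,u_1,\dots,u_X\Big),\qquad V_k=\big(|W_k|^2-q\tau^2,\,W_k^T\phi_1(S_k),\dots,W_k^T\phi_X(S_k)\big).$$

Given $u$, the $V_k$ are independent with mean $w(u)$. For $z=(z_0,\dots,z_X)$, let $\tilde g_\nu(z)=e^{-z_0/2}\prod_{j\ge1}z_j^{\nu_j}/\sqrt{\nu_j!}$ and $\tilde g_*=1$. Then $g(u)=\tilde g(w(u))$.

Write a polynomial of degree at most $N$ as $p(z)=\sum_kp_k[z,\dots,z]$, with $p_k$ symmetric and $k$-linear. The U-statistic

$$U(p)=\sum_{k=0}^N\binom Nk^{-1}\sum_{j_1<\dots<j_k}p_k[V_{j_1},\dots,V_{j_k}]\tag{4}$$

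has mean $p(w(u))$. Let $\mathcal T_c^kF$ denote the Taylor polynomial of $F$ of degree $k$ at $c$. We apply $U$ and $\mathcal T$ to matrices entrywise.

**Construction I.** Set $\hat G=U(\mathcal T_0^N[\tilde g\tilde g^T])$.

**Construction II.** Let $M$ be the smallest odd integer at least $N/\log N$, and let

$$\mathcal E=\{0\le k/M-S_k\le M^{-1-b/b_0}\text{ for all }k\le M\}.$$

Simulate independent $e_k'\sim\mathcal N(0,\tau^2I_q)$. Let $\tilde u$ be the trigonometric polynomial of degree at most $(M-1)/2$ taking the complex value $W_k+\mathrm ie_k'$ at $k/M$, for $k\le M$. With $U'$ denoting (4) computed from the other $N-M$ readings, set

$$\hat G=\frac{1_{\mathcal E}}{\Pr(\mathcal E)}\operatorname{Re}U'\big(\mathcal T_{w(\tilde u)}^{N-M}[\tilde g\tilde g^T]\big).$$

Unbiased estimation of a Taylor expansion around a pilot estimate is an established technique [9, 20], also suggested in [4]. The use of imaginary noise to cancel Gaussian error comes from [10]. Construction II discards most visits, and serves only to attain the exact exponent when $N$ is very small.

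**Theorem 1.** *Let $u\in\mathcal X$ be read as in (A3), and write $g=g(u)$. Both constructions give a symmetric matrix*

$$\hat G=gg^T+gZ^T+Zg^T+\Xi$$

*such that, for all unit vectors $a,a'\in\mathbb R^D$,*

$$EZ=0,\qquad E(a^TZ)^2\le\kappa,\qquad E(a^T\Xi a')^2\le\kappa^2,\qquad |E\,a^T\Xi a'|\le\beta.\tag{5}$$

*With constants $C\ge1$ and $N_0$ independent of $u$ and $D$, one can take*

*(i) $\kappa=C/N$ and $\beta=C^NN^{-N/2}$ in Construction I;*

*(ii) $\kappa=C^N$ and $\beta=N^{-(b+1/2)N}e^{CN\log\log N}$ in Construction II, for $N\ge N_0$.*

We use these matrices in an averaged stochastic gradient recursion of the type studied in [11, 5]. Its iterates are functions $\theta_i:[0,1]\to\mathbb R^D$.

**Algorithm 1. Debiased NCRM algorithm**

1. Set $\theta_0=0$.
2. For $i=1,\dots,n$, compute $\hat G_{ij}$ from each visit of subject $i$, and set
$$\theta_i=\Big(1-\frac1n\Big)\theta_{i-1}+\frac1{nm\lambda}\sum_{j=1}^mR^{(1)}(T_{ij},\cdot)\,\hat G_{ij}\{Y_{ij}\iota-\theta_{i-1}(T_{ij})\}.$$
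3. Return $\hat f(t,u)=n^{-1}\sum_{i=1}^n\theta_i(t)^Tg(u)$.

The subsets in (4) need not be enumerated. For a monomial $z^\nu$ of degree $k$, $U(z^\nu)$ is $\nu!(N-k)!/N!$ times the coefficient of $z^\nu$ in $\prod_{j\le N}(1+z^TV_j)$. This coefficient can be computed by multiplying in one factor at a time.

## 4. STATISTICAL PROPERTIES

The following is our main result.

**Theorem 2.** *Assume (A1)–(A3) with $b>1/2$, and define $\rho$ by (2). For every $\delta\in(0,1)$ there are constants $c,C>0$ such that, for all $n,m,N\ge1$,*

$$c\,\rho^{1+\delta}\le\mathcal R(n,m,N)\le C\rho^{1-\delta}.$$

*For sufficiently small $\rho$, Algorithm 1 attains the upper bound with $\lambda=\rho^{1-\delta}$, using Construction I if $N^{-N/4}\le\rho$ and Construction II otherwise.*

It follows from two more detailed bounds.

**Theorem 3.** *Assume (A1)–(A3), and let $\kappa,\beta$ be as in Theorem 1 for the construction used. Fix $\delta_1\in(0,1)$, and put $\alpha=(1+\delta_1)/(2b+1)$ and $\bar\kappa=1+\kappa$. There is $c_0>0$ such that, if $0<\lambda\le1$ and*

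$$\frac{\beta\bar\kappa}{\kappa\lambda}+\bar\kappa\left\{\frac{\log(en)}{n\lambda^{1+\alpha}}+\frac{\log(en)}{nm\lambda^{(5+\delta_1)/4}}+\frac{\kappa}{nm\lambda^{2+\alpha}}\right\}+\frac{\kappa^2D}{nm\lambda^2}\le c_0,\tag{6}$$

*then Algorithm 1 satisfies $\sup_{P\in\mathcal P}E\|\hat f-f\|_P^2\le C\lambda$.*

**Theorem 4.** *Under (A1)–(A3), for all $n,m,N\ge1$,*

$$\mathcal R(n,m,N)\ge c\left\{C^{-N}N^{-(b+\frac12)N}+\frac{(nmN^2)^{-\frac{2b}{4b+1}}}{\log^4(enmN^2)}+(nmN)^{-\frac{2b+1}{4b+3}}+n^{-\frac{2b+1}{2b+2}}+(nm)^{-\frac45}\right\}.$$

The second lower bound is the most delicate. Hiding a single direction of variation is not enough, because the curve at which $\hat f$ is evaluated reveals that direction. We hide a chain of directions and use the information-percolation method of Polyanskiy and Wu [12]; see also [1].

When $m>1$, the first two lower bounds use covariates that change rapidly in $t$, as (A2) allows. For covariates constant in $t$, the proof gives these two bounds with $(m,N)$ replaced by $(1,mN)$, and the other three unchanged. Thus, for bounded $m$, smoothness in $t$ changes neither the four polynomial terms nor the order of the threshold for $N$. We do not determine the rate for covariates that are smooth in $t$ when $m$ grows.

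## 5. APPLICATIONS

The following consequences for study design are obtained by comparing the terms of (2). They all assume (A1)–(A3).

### 5.1 Number of readings per visit

Let $n\to\infty$, with $m$ arbitrary. Then $\mathcal R\to0$ if and only if $N\to\infty$. Moreover, $\mathcal R=O(n^{-c})$ for some $c>0$ if and only if

$$\liminf_{n\to\infty}\frac{N\log\log n}{\log n}>0.$$

At the threshold, let $N\sim k\log n/\log\log n$ with $k>0$. Then

$$-\frac{\log\mathcal R}{\log n}\longrightarrow
\begin{cases}\min\{(b+\frac12)k,\ \frac{2b}{4b+1}\},& m\text{ bounded},\\[2pt]
\min\{(b+\frac12)k,\ \frac{2b+1}{2b+2}\},& m\ge n^2.\end{cases}$$

With enough visits, $k=1/(b+1)$ therefore gives the same exponent as arbitrarily dense sampling. No number of visits achieves that exponent with a smaller $k$.

For bounded $m$ and $N\asymp n^\gamma$ with $\gamma>0$, the exponent is

$$\min\left\{(1+2\gamma)\frac{2b}{4b+1},\ (1+\gamma)\frac{2b+1}{4b+3},\ \frac{2b+1}{2b+2},\ \frac45\right\}.$$

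The first entry is the unique minimum exactly when $\gamma<1/(8b^2+6b-1)$.

### 5.2 A fixed total number of readings

Among designs with $nmN\le\mathcal B$, the best risk is $\mathcal B^{-(2b+1)/(4b+3)+o(1)}$ as $\mathcal B\to\infty$. It is attained with $m=1$, $N=\lceil\mathcal B^{1/(8b^2+6b)}\rceil$ and $n=\lfloor\mathcal B/N\rfloor$. By the second term of (2), every design attaining it has $N\ge\mathcal B^{1/(8b^2+6b)-o(1)}$. The best use of a fixed budget thus requires polynomially many readings per visit.

## APPENDIX

### Proof of Theorem 1

For an entire function $F$, write $F_{k,c}$ for its $k$th derivative tensor at $c$, divided by $k!$. We begin with three facts.

First, $U(p)$ is the unique function of $V_1,\dots,V_N$ that is symmetric, affine in each argument, and equal to $p(z)$ when all arguments equal $z$. Hence, for every real or complex center $c$,

$$U(p)=\sum_{k=0}^N\binom Nk^{-1}\sum_{j_1<\dots<j_k}p_{k,c}[V_{j_1}-c,\dots,V_{j_k}-c].\tag{7}$$

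Second, $E[|W_k|^4\mid S_k]\le C$ and the $\phi_j$ are orthonormal, so $EV_kV_k^T\preceq CI$. If $k$ independent vectors have second moment matrices at most $vI$, their tensor product has second moment matrix at most $v^kI$. A $k$-linear form $L$ evaluated at them therefore has second moment at most $v^k|L|^2$.

Third, fix unit vectors $a,a'$ and put $F=(a^T\tilde g)(a'^T\tilde g)$. The $k$th coefficient tensor of $\sum_{\nu\ne*}a_\nu z^\nu/\sqrt{\nu!}$ has squared norm $\sum_{|\nu|=k}a_\nu^2/k!\le1/k!$. If two series have coefficient norms at most $v^k/\sqrt{k!}$, those of their product are at most $(2v)^k/\sqrt{k!}$. Thus $F$ is a sum of four terms

$$e^{-\varrho z_0}p(z_1,\dots,z_X),\qquad 0\le\varrho\le1,\quad |p_{k,0}|\le2^k/\sqrt{k!},\tag{8}$$

and $|F_{k,0}|\le4^{k+1}/\sqrt{k!}$. For $|c|\le C$, it follows that

$$|F_{k,c}|\le\sum_{l\ge k}\binom lk|F_{l,0}||c|^{l-k}\le C\,8^k/\sqrt{k!}.\tag{9}$$

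The same bound holds for $\mathcal T_0^NF$.

(i) Let $w=w(u)$, $p=\mathcal T_0^NF$ and $\bar V=N^{-1}\sum_kV_k$. Define $Z$ as the Jacobian of $\tilde g$ at $w$ applied to $\bar V-w$. Then $EZ=0$, and (9) with $a'=\iota$ gives $E(a^TZ)^2\le C/N$. By (7) with $c=w$,

$$a^T\Xi a'=(p-F)(w)+\nabla(p-F)(w)^T(\bar V-w)+\sum_{k=2}^NU_k,$$

where $U_k$ is the $k$th term of (7). The value and gradient of $p-F$ at $w$ are bounded by $\sum_{l>N}C^l/\sqrt{l!}$, and hence by $C^NN^{-N/2}$ after enlarging $C$.

Terms of (7) indexed by different nonempty subsets are centered and orthogonal. Therefore

$$EU_k^2\le\binom Nk^{-1}\frac{C^k}{k!}\le(Ce/N)^k.$$

The sum over $2\le k\le N$ is at most $C/N^2$. This proves (i).

(ii) Take $Z=0$ and $\Xi=\hat G-gg^T$. Let $\mathcal I$ denote trigonometric interpolation at the nodes $k/M$. It satisfies $\|\mathcal Iy\|^2=M^{-1}\sum_k|y_k|^2$.

The interpolant of $u$ has Fourier coefficients $\sum_l\hat u_{k+lM}$ for $|k|<M/2$. Since $b>1/2$, Cauchy–Schwarz bounds its $L^2$ error by $CM^{-b}$. Put $u^0=\mathcal I(u(S_k))_{k\le M}$. On $\mathcal E$, Hölder continuity gives

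$$\|u-u^0\|\le CM^{-b}.\tag{10}$$

Also $\tilde u=u^0+\mathcal I(e+\mathrm ie')$, and $\Pr(\mathcal E)\ge C^{-N}$ because $M\log M\le CN$.

Condition on $\tilde u$, and write $w(\tilde u)=(c^\circ,c')$. Then $|c^\circ|\le\|\tilde u\|^2$ and $|c'|\le\|\tilde u\|$. Expand a term (8) at this center. By (7), the second fact and Minkowski's inequality, its contribution to $U'$ has conditional $L^2$ norm at most

$$e^{|c^\circ|}\sum_{l,k\ge0}\frac{(C+|c^\circ|)^l}{l!}(C+|c'|)^k|p_{k,c'}|
\le e^{C+2|c^\circ|}\sum_k|p_{k,0}|(C+2|c'|)^k\le Ce^{C\|\tilde u\|^2}.$$

The last step uses $\sum_kx^k/\sqrt{k!}\le\sqrt2e^{x^2}$. Now $\|\tilde u\|^2\le C+2\tau^2\chi^2_{2qM}/M$, where the chi-squared variable is independent of the design. The required exponential moment is bounded for large $M$. Hence $E(a^T\hat Ga')^2\le C/\Pr(\mathcal E)$, which gives the stated $\kappa$.

For the bias, fix $S_1,\dots,S_M$ in $\mathcal E$. Averaging over the last $N-M$ readings gives $(\mathcal T^{N-M}_{w(\tilde u)}F)(w(u))$. This is an entire function of $e+\mathrm ie'$, and it is integrable by the preceding bound. The law of $e+\mathrm ie'$ is invariant under multiplication by unit complex numbers. By the mean value property, the expectation is the value at zero, namely $(\mathcal T^{N-M}_{w(u^0)}F)(w(u))$.

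By (9) and (10), this differs from $F(w(u))$ by at most

$$\frac{(CM^{-b})^{N-M}}{\sqrt{(N-M)!}}\le N^{-(b+1/2)N}e^{CN\log\log N}.\qquad\square$$

### Proof of Theorem 3

We take $c_0$ sufficiently small. The constants $C$ below do not depend on it.

*Step 1: counting features.* For $u\in\mathcal X$ and $x\ge1$,

$$\sum_\nu\pi_\nu^{2b}g_\nu(u)^2\le1+e^{B^2},\qquad \#\{\nu:\pi_\nu\le x\}\le Cx^{1+\delta_1}.\tag{11}$$

The first bound follows by summing the exponential series. The second follows from

$$\sum_\nu\pi_\nu^{-1-\delta_1}=1+\prod_{j\ge2}(1-j^{-1-\delta_1})^{-1}<\infty.$$

If $p_\nu\ge0$ and $\sum_\nu\pi_\nu^{2b}p_\nu\le z$, then

$$\sum_\nu\min(1,p_\nu)\le C\min(z,z^\alpha).\tag{12}$$

This is immediate for $z\le1$. For $z>1$, split the sum at $\pi_\nu=z^{1/(2b+1)}$.

Identify $(\mathcal H^{(1)})^D$ with $\ell^2\otimes\mathbb R^D$. Write $\psi(t)=(\psi_l(t))_l$, so that $|\psi(t)|\le C$, and $f_\theta(t,u)=\theta(t)^Tg(u)$. Define

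$$g_t=g(\boldsymbol x(t,\cdot)),\qquad \Phi_t=\psi(t)\otimes g_t,\qquad \Gamma_t=Eg_tg_t^T,\qquad \Gamma=\int E\Phi_t\Phi_t^Tdt.$$

Then $\|f_\theta\|_P=|\Gamma^{1/2}\theta|$. By (11), the diagonal entries of $\Gamma$ satisfy $\sum_\nu\pi_\nu^{2b}\Gamma_{l\nu,l\nu}\le C\mu_l$.

For any positive operator $K$, the operator $K(K+\lambda)^{-1}$ is bounded above by both $I$ and $K/\lambda$. Applying (12) to diagonal entries gives

$$\operatorname{tr}\Gamma_t(\Gamma_t+\lambda)^{-1}\le C\lambda^{-\alpha},\qquad
\sum_{l,\nu}\mu_l\min(1,\Gamma_{l\nu,l\nu}/\lambda)\le C\lambda^{-\alpha},\tag{13}$$

and, with $\alpha'=\max\{\alpha,(1+\delta_1)/4\}<1$,

$$\operatorname{tr}\Gamma(\Gamma+\lambda)^{-1}\le C\sum_l(l^{-4}/\lambda)^{\alpha'}\le C\lambda^{-\alpha'}.\tag{14}$$

*Step 2: the mean recursion.* Put $\gamma=1/(n\lambda)$. The update is $\theta_i=\theta_{i-1}+\gamma\{H_i(\theta_{i-1})-\lambda\theta_{i-1}\}$, where

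$$H_i(\theta)=\frac1m\sum_j\psi(T_{ij})\otimes\hat G_{ij}\{Y_{ij}\iota-\theta(T_{ij})\}.$$

Let $\theta^\circ$ be the restriction to $\Lambda$ of a representation (3) of $f$. By (11), $|f-f_{\theta^\circ}|^2\le C\lambda$ on $[0,1]\times\mathcal X$. By (A2) and (5),

$$EH_i(\theta)-\lambda\theta=d-A(\theta-\theta^\circ),\qquad A=\Gamma+\Delta+\lambda I.$$

Here $\Delta$ is self-adjoint with operator norm $\beta'\le C\beta\le\lambda/2$. The vector $d$ is the sum of $\int E[\Phi_t(f-f_{\theta^\circ})(t,\boldsymbol x(t,\cdot))]dt$ and a vector of norm at most $C\lambda$.

Consequently $A\succeq\Gamma+\lambda I/2$, and $|\langle h,d\rangle|\le C\sqrt\lambda\,|A^{1/2}h|$ for all $h$. The vector $\theta^\lambda=\theta^\circ+A^{-1}d$ therefore satisfies

$$|\theta^\lambda|\le C,\qquad \|f_{\theta^\lambda}-f\|_P^2\le C\lambda.\tag{15}$$

Since $\gamma\le c_0$ and $A\preceq CI$, the operator $Q=I-\gamma A$ satisfies $0\preceq Q\preceq I$. Let $\xi_i$ be $H_i(\theta_{i-1})$ minus its conditional mean given the past. Then

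$$\theta_i=(I-Q^i)\theta^\lambda+\gamma\sum_{k\le i}Q^{i-k}\xi_k.\tag{16}$$

*Step 3: splitting the noise.* Suppress the index $i$ on visit variables. Put $a_j=Y_j\iota-\theta_{i-1}(T_j)$ and $r_j=g_{T_j}^Ta_j$. Let $\bar\Xi_j$ be the conditional mean of $\Xi_j$ given the curve at visit $j$. Write $\xi_i=\xi_i'+\xi_i''$, where

$$\xi_i''=\frac1m\sum_j\psi(T_j)\otimes\{Z_jr_j+(\Xi_j-\bar\Xi_j)a_j\},$$

and $\xi_i'$ is the conditionally centered version of

$$\frac1m\sum_j\Phi_{T_j}(r_j+Z_j^Ta_j)+\frac1m\sum_j\psi(T_j)\otimes\bar\Xi_ja_j.\tag{17}$$

Both sequences are martingale differences. Denote their contributions to (16) by $\zeta_i'$ and $\zeta_i''$. We prove by induction that, for all deterministic $h$ and $t$,

$$E|\zeta_i'|^2\le1,\qquad E\langle h,\zeta_i''\rangle^2\le|h|^2,\qquad \kappa E|\zeta_i''(t)|^2\le\bar\kappa.\tag{18}$$

This holds at $i=0$. Suppose that it holds up to $i-1$, and put $r(t)=y_i(t)-f_{\theta_{i-1}}(t,\boldsymbol x_i(t,\cdot))$. Since $\theta_{i-1}$ is independent of subject $i$, (15), (16) and (A2) give

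$$E[r(t)^2\mid\boldsymbol x_i(t,\cdot)]\le C,\qquad \kappa E[|a_j|^2\mid T_j,\boldsymbol x_i(T_j,\cdot)]\le C\bar\kappa.\tag{19}$$

Given the past, the subject's processes and the visit times, the summands of $\xi_i''$ are independent and centered. With $\Omega=\operatorname{diag}(\mu_l)\otimes I_D$, (5) and (19) yield

$$E\langle h,\xi_i''\rangle^2\le\frac{C\kappa\bar\kappa}m\int|h(t)|^2dt=\frac{C\kappa\bar\kappa}m\langle h,\Omega h\rangle.\tag{20}$$

We next show that

$$E|A^{-1/2}\xi_i'|^2\le C\bar\kappa\mathcal D,\qquad \mathcal D=\lambda^{-\alpha}+m^{-1}\lambda^{-(1+\delta_1)/4}.\tag{21}$$

It suffices to bound the uncentered expression (17). Its second average contributes at most $C\beta^2\bar\kappa/(\kappa\lambda)\le C$.

Given the past and the subject's processes, the summands in the first average are independent with common mean $\int\Phi_tr(t)dt$. Their fluctuation around this mean contributes at most $C\bar\kappa m^{-1}\operatorname{tr}(\Gamma A^{-1})$, which is controlled by (14).

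For the mean itself, note that $\langle h,Ah\rangle\ge c\int h(t)^T(\Gamma_t+\lambda)h(t)dt$. Cauchy–Schwarz and duality give

$$\Big|A^{-1/2}\int\Phi_tr(t)dt\Big|^2\le C\int r(t)^2g_t^T(\Gamma_t+\lambda)^{-1}g_t\,dt.$$

By (19) and (13), the expectation is at most $C\lambda^{-\alpha}$. This proves (21).

The bounds (20) and (21) now hold at every index up to $i$. Using $Q^{2k}A\preceq I/\{\gamma(k+1)\}$ and martingale orthogonality, we obtain

$$E|\zeta_i'|^2\le\frac{C\bar\kappa\mathcal D\log(en)}{n\lambda},\qquad
E\langle h,\zeta_i''\rangle^2\le\frac{C\kappa\bar\kappa}{nm\lambda^2}|h|^2.$$

Applying the second bound to each coordinate of $\zeta_i''(t)$ gives

$$\kappa E|\zeta_i''(t)|^2\le C\bar\kappa\,\frac{\kappa^2D}{nm\lambda^2}.$$

By (6), these three bounds imply (18) at $i$. Hence (20) and (21) hold for all $i\le n$.

*Step 4: averaging.* Let $L_k=\gamma\sum_{l=0}^{n-k}Q^l$. This is a function of $A$, and $0\preceq L_k\preceq A^{-1}$. By (16),

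$$\frac1n\sum_i\theta_i-\theta^\lambda=-\frac1n\sum_iQ^i\theta^\lambda+\frac1n\sum_kL_k\xi_k'+\frac1n\sum_kL_k\xi_k''.$$

We bound $E|\Gamma^{1/2}\cdot|^2$ for each term, using $\Gamma\preceq A$. The first contributes at most $\lambda^2|A^{-1/2}\theta^\lambda|^2\le C\lambda$. By (21) and (6), the second contributes at most $C\bar\kappa\mathcal D/n\le C\lambda$.

For the third, put $\Gamma_+=\Gamma+\Delta+\beta'I$. Then $\Gamma\preceq\Gamma_+\preceq\Gamma+2\beta'I$ and $A=\Gamma_++(\lambda-\beta')I$. Hence

$$L_k\Gamma L_k\preceq\Gamma_+A^{-2}\preceq\frac2\lambda\Gamma_+A^{-1}.$$

The operator $\Gamma_+A^{-1}$ is bounded above by both $I$ and $2\Gamma_+/\lambda$. By (13),

$$\operatorname{tr}(\Omega L_k\Gamma L_k)\le C\lambda^{-1}(\lambda^{-\alpha}+D\beta/\lambda).$$

By (20), the third term therefore contributes at most

$$\frac{C\kappa\bar\kappa}{nm\lambda^{1+\alpha}}+C\,\frac{\kappa^2D}{nm\lambda^2}\cdot\frac{\beta\bar\kappa}\kappa\le C\lambda.$$

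Together with (15), this completes the proof. $\square$

### Proof of Theorem 4

*Step 1: reductions.* Let $\mathcal R_0(n,N)$ be the minimax risk when $m=1$ and the covariate, response and $f$ do not depend on $t$. In this submodel, $m$ visits amount to $mN$ readings of one curve. Thus

$$\mathcal R(n,m,N)\ge\mathcal R_0(n,mN).\tag{22}$$

We also have

$$\mathcal R(n,m,N)\ge\mathcal R(nm,1,N)\ge\mathcal R_0(nm,N).\tag{23}$$

To see the first inequality, fix $P$, divide $[0,1]$ into $L$ equal intervals, and use an independent copy of $(\boldsymbol x,\epsilon)$ on each. This preserves (A1), (A2) and the loss. Outside an event of probability at most $nm^2/L$, the data can be coupled to those of $nm$ subjects with one visit each. Since admissible $f$ are uniformly bounded, estimators may be taken uniformly bounded. Letting $L\to\infty$ proves (23).

Taking $\boldsymbol x=0$, $m=1$ and Gaussian errors gives ordinary regression over a ball of $W_2^2[0,1]$ with uniform design. Its minimax risk is at least $cn^{-4/5}$ [15]. By (23), this gives the last term of the theorem.

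For the remaining terms, fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For an integer $J$ and $d\le J$, let $\chi_d(s)=\chi(Js-d+1)$, placed in the first coordinate. The functions $\sqrt J\chi_d$ are orthonormal. Put

$$u_z=\eta\sum_{d=1}^Jz_d\chi_d,\qquad \eta=c_1J^{-b},\qquad z\in[-2,2]^J.$$

Interpolation between integer Sobolev norms gives $\|u_z\|_b\le C\eta J^b$. Hence $u_z\in\mathcal X$ for a small constant $c_1\le1$.

We use responses $y=\sigma\omega$, where $\omega=\pm1$ has conditional probabilities $\{1+\omega f(u)/\sigma\}/2$. This satisfies (A2) whenever $|f|\le\sigma$ on the support of the covariate.

*Step 2: nonidentifiability.* Let $J$ be the even number in $\{N+1,N+2\}$, and let $z\in\{\pm1\}^J$. Write $z'$ and $z''$ for the products of the first and last $J/2$ signs. Apply (3) in a basis containing the $\sqrt J\chi_d$. With $a=c(\eta/\sqrt J)^{J/2}\le1/2$, there is an admissible $f_0$ such that

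$$f_0(u_z)=\sigma a(z'+z'').$$

Under $P_0$, let $z$ be uniform and $f=f_0$. Under $P_1$, let $z$ be uniform on $\{z'=z''\}$ and $f=f_1:=f_0/2$. Relative to the uniform law, the densities of $(z,\omega)$ are

$$1+\omega a(z'+z'')\qquad\text{and}\qquad1+\omega a(z'+z'')+z'z''.$$

The readings involve at most $N<J$ signs. Averaging over an unread sign removes $z'z''$, so the data have the same law in both models.

The covariate law under $P_0$ dominates half of that under $P_1$. Thus, for every function $h$,

$$\|h-f_0\|_{P_0}^2+\|h-f_1\|_{P_1}^2\ge\tfrac14\|f_0-f_1\|_{P_1}^2=\sigma^2a^2/4.$$

Therefore $\mathcal R_0(n,N)\ge\sigma^2a^2/8\ge C^{-N}N^{-(b+1/2)N}$. By (23), this gives the first term.

*Step 3: the third and fourth terms.* Let $z$ be uniform on $\{\pm1\}^J$, and put $a=c\eta/J$. By (3), for each $v\in\{\pm1\}^J$ there is an admissible $f_v$ with $f_v(u_z)=\sigma a\sum_dv_dz_d$ and $|f_v(u_z)|\le\sigma/2$.

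The law of one subject's readings $O$ does not depend on $v$. Changing $v_d$ therefore gives a Kullback–Leibler divergence of at most $Ca^2E\{E[z_d\mid O]^2\}$ per subject. By Pinsker's inequality and comparison with the Gaussian law at $z_d=0$,

$$E\{E[z_d\mid O]^2\}\le2I(z_d;O)\le2I(z_d;O\mid z_{-d})\le\frac{N\eta^2}{J\tau^2},$$

where $I$ denotes mutual information. The left side is also at most one. The divergence for $n$ subjects is thus at most $C\min(nJ^{-2b-2},nNJ^{-4b-3})$.

Take $J=\lceil C\min\{n^{1/(2b+2)},(nN)^{1/(4b+3)}\}\rceil$, so that this divergence is at most $1/2$. Under the uniform prior on $v$, every estimate of each $v_d$ then errs with probability at least $1/4$. As in Assouad's lemma [16], orthonormality of the $z_d$ gives risk at least $cJa^2$. Hence

$$\mathcal R_0(n,N)\ge c\big\{n^{-\frac{2b+1}{2b+2}}+(nN)^{-\frac{2b+1}{4b+3}}\big\}.\tag{24}$$

Now apply (22).

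*Step 4: a hidden chain.* By (23), it remains to prove

$$\mathcal R_0(n,N)\ge c\,(nN^2)^{-2b/(4b+1)}/\log^4(enN^2).\tag{25}$$

Put $x=(nN^2)^{1/(4b+1)}$, $J=\lceil C_1x\rceil$ and $K=\lceil\log_2J\rceil$, with $C_1$ a large constant. If $J^2>n$, then $nN\le Cx^{(4b+3)/2}$. In that case (24) is at least $cx^{-(2b+1)/2}\ge cx^{-2b}$, which proves (25). We may therefore assume

$$J^2\le n,\qquad nN^2\eta^4\le\varepsilon J,\tag{26}$$

where $\varepsilon=C_1^{-(4b+1)}$ is as small as we wish. In particular, $N\eta^2\le1$.

Let $v=(v_*,v_0,\dots,v_K)$ consist of independent uniform signs, with $v_*\in\{\pm1\}$ and $v_l\in\{\pm1\}^J$. Define $z^0=v_0$ and $z^l=v_{l-1}+v_l$ for $1\le l\le K$. These vectors satisfy

$$\sum_{l=0}^K(-1)^lz^l=(-1)^Kv_K.\tag{27}$$

Each subject draws a uniform $l\in\{0,\dots,K\}$ and an independent uniform sign $\xi$. The covariate is $\xi u_{z^l}$, and the binary response has mean $\sigma av_*\xi(-1)^l$, where $a=c\eta K^{-3/2}\le\eta/2$.

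Let $\mathcal G$ be the event that the matrix $(v_l^Tv_{l'}/J)_{l,l'}$ is at least $I/2$. Its expected squared Frobenius distance from $I$ is at most $(K+1)^2/J$. Hence $\Pr(\mathcal G^c)\le1/8$ for large $C_1$.

On $\mathcal G$ the model is admissible. Indeed, take $f(u)=e^{-\|u\|^2/2}\langle u,h\rangle$. The prescribed means determine the numbers $\langle u_{v_l},h\rangle$ recursively, each of size at most $CKa$. The solution of least norm has $\|h\|^2\le CK^3a^2/\eta^2\le1$, so (3) applies.

The curve $u_{v_0}$ has probability at least $1/\{2(K+1)\}$, and $f(u_{v_0})=\sigma av_*$. The sign of $\int\hat f(t,u_{v_0})dt$ is an estimate of $v_*$ based on $v_0$ and the data. We will show that

$$I(v_*;v_0,\text{data})\le1/8.\tag{28}$$

By Pinsker's inequality, every such estimate then errs with probability at least $1/4$. The probability that it errs and $\mathcal G$ occurs is at least $1/8$. The risk is consequently at least $ca^2/K$, which gives (25).

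*Step 5: comparison with an erasure experiment.* Only the first coordinate of each reading is informative. Let $\tilde W\in\mathbb R^N$ contain these coordinates divided by $\tau$, and put $h_l=(u_{z^l}(S_k)/\tau)_{k\le N}$. Then $|h_l|^2\le CN\eta^2\le C$.

Use the reference law under which the $S_k$ are uniform, $\tilde W$ is standard normal and $\omega$ is uniform, all independently. The density of one subject's data is

$$\ell_v=\frac1{K+1}\sum_le^{-|h_l|^2/2}\{\cosh(h_l^T\tilde W)+\omega av_*(-1)^l\sinh(h_l^T\tilde W)\}\ge c.$$

The Hermite component of degree $k$ of $\exp(h^T\tilde W-|h|^2/2)$ has squared norm $|h|^{2k}/k!$. Using (27), we obtain

$$\ell_v=1+\frac{(-1)^K\omega av_*}{(K+1)\tau}\sum_ku_{v_K}(S_k)\tilde W_k+\frac1{2(K+1)}\sum_l\{(h_l^T\tilde W)^2-|h_l|^2\}+\mathrm{Rem}_v,\tag{29}$$

with $\|\mathrm{Rem}_v\|_2^2\le C\{(N\eta^2)^4+a^2(N\eta^2)^3\}\le C(N\eta^2)^4$.

Form a graph with vertices $*$ and $(l,d)$. Join $*$ to every $(K,d)$, and join distinct vertices $(l,d)$ and $(l',d')$ when $|l-l'|\le1$. For an edge $e$, let $v_e$ be the product of the signs at its ends. Define

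$$p_e=C_2\eta^4\times\begin{cases}N/J,&*\in e,\\ N^2/J^2+(N/J)1_{\{d=d'\}},&\text{otherwise},\end{cases}\qquad p_0=C_2(N\eta^2)^4.$$

Let $\Pi,\Pi'$ be any two laws of $v$, and write $\partial=E_\Pi-E_{\Pi'}$. Apply $\partial$ to (29). The linear part has squared norm at most

$$C\eta^4NJ^{-1}\sum_d\{\partial(v_*v_{Kd})\}^2.$$

With $\Sigma_{dd'}=(K+1)^{-1}\sum_lz^l_dz^l_{d'}$, the quadratic part has squared norm at most

$$C\eta^4\Big\{\frac{N^2}{J^2}\sum_{d,d'}(\partial\Sigma_{dd'})^2+\frac NJ\sum_d(\partial\Sigma_{dd})^2\Big\}.$$

By Cauchy–Schwarz, $(\partial\Sigma_{dd'})^2\le C\sum_{|l-l'|\le1}\{\partial(v_{ld}v_{l'd'})\}^2$. The remainder has squared norm at most $C(N\eta^2)^4\|\Pi-\Pi'\|_1^2$.

Since $\ell_v\ge c$, we can bound the Kullback–Leibler divergence by the chi-squared divergence. For a constant $C_2$ independent of $C_1$, this gives

$$\mathrm{KL}(E_\Pi\ell_v\,\|\,E_{\Pi'}\ell_v)\le\frac12\sum_ep_e(\partial v_e)^2+\frac{p_0}2\|\Pi-\Pi'\|_1^2.\tag{30}$$

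Consider a second experiment for one subject. It reveals $(e,v_e)$ with probability $p_e$, reveals all of $v$ with probability $p_0$, and otherwise reveals nothing. By (26), $p_0+\sum_ep_e\le C\varepsilon<1$, so it is well defined. By Pinsker's inequality, the divergence between its output laws under $\Pi$ and $\Pi'$ is at least the right side of (30).

Replace the subjects' data by independent outputs of this experiment, one subject at a time. At each replacement, let $\Pi'$ be the posterior of $v$ given $v_0$ and the other subjects' current outputs. Let $\Pi$ be the posterior given these and $v_*$. The conditional mutual information between $v_*$ and the subject's output is the expected divergence between the corresponding output laws. By (30), no replacement decreases the information in (28).

*Step 6: percolation.* In the erasure experiment, the set of revealed edges is independent of $v$. Suppose that no subject reveals all of $v$, and that the component of $*$ contains no vertex $(0,d)$. Flipping all signs in that component preserves $v_0$ and every observation. Hence $v_*$ is conditionally uniform, and

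$$I(v_*;v_0,\text{data})\le np_0+\Pr\{*\text{ is connected to some }(0,d)\}.$$

By (26), for small $\varepsilon$,

$$np_0\le C\varepsilon^2,\qquad n\sum_{e\ni*}p_e\le C\varepsilon J,\qquad n\sum_{e\ni(l,d)}p_e\le C\varepsilon\le\tfrac12.$$

Each subject reveals at most one edge, so a given self-avoiding path is revealed with probability at most $\prod_e(np_e)$. A connection requires a self-avoiding path of $K+1$ edges starting at $*$. Its probability is therefore at most $C\varepsilon J2^{-K}\le C\varepsilon$. Taking $C_1$ large proves (28), and hence the theorem. $\square$

### Proof of Theorem 2

Each term in Theorem 4 is at least a constant times the $(1+\delta)$th power of the corresponding term of (2). This proves the lower bound.

For the upper bound, we may assume that $\rho$ is below a small constant, since otherwise $\hat f=0$ suffices. The first term of (2) then forces $N$ to be large. Put $\lambda=\rho^{1-\delta}$ and $\delta_1=\delta/6$. We claim that the specified construction satisfies

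$$\kappa\le C\rho^{-2\delta_1}/N,\qquad \beta\bar\kappa/\kappa\le C\rho^{1-\delta_1}.\tag{31}$$

If $N^{-N/4}\le\rho$, this follows from Theorem 1(i), because $(1+N)C^NN^{-N/4}$ is bounded. Otherwise $N\log N<4\log(1/\rho)$. Since $N$ is large, each of $N$, $C^N$ and $e^{CN\log\log N}$ is then at most $\rho^{-\delta_1}$, and Theorem 1(ii) gives (31).

By the definition of $\rho$,

$$\frac1n\le\rho^{1+\frac1{2b+1}},\qquad\frac1{nm}\le\rho^{\frac54},\qquad\frac1{nmN}\le\rho^{2+\frac1{2b+1}},\qquad\frac1{nmN^2}\le\rho^{2+\frac1{2b}}.$$

Also $\log(en)\le Cn^{\delta_1}$, and $D\le C\lambda^{-(1+\delta_1)/(2b)}$ by (11). With (31), these bounds show that every term on the left of (6) is at most

$$C(\rho/\lambda)\rho^{-5\delta_1}=C\rho^{\delta/6}.$$

Thus (6) holds for small $\rho$, and Theorem 3 gives risk at most $C\rho^{1-\delta}$. $\square$
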